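# A fixed-penalty decomposition algorithm for nonsmooth minimization over sparse sets, with optimal dimension-free complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper develops a randomized penalty decomposition algorithm for minimizing a locally Lipschitz function over the $s$-sparse points of a closed convex set. The penalty parameter is an arbitrary positive constant, and the gradients may be noisy. Almost surely, every accumulation point is basic feasible, that is, stationary on every super support. Mousavi, Kimiaei, Babaie-Kafaki, and Kungurtsev stated this conclusion for continuously differentiable functions, exact gradients, symmetric sets, and sufficiently large bounded penalties. We show that their statement needs a different iteration, and we remove all four restrictions. For sign-symmetric sets, the orthant, and boxes containing the origin, a residual certifying basic feasibility falls below $\varepsilon$ after $\widetilde O(\varepsilon^{-(s+1)})$ stochastic gradients, independently of the dimension. For every fixed $s$, we prove that no algorithm has a smaller dimension-free exponent, even for convex $C^\infty$ objectives with bounded gradient.

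**Keywords** Sparse optimization · penalty decomposition method · nonsmooth optimization · basic feasibility · oracle complexity

AMS Subject Classification: 90C26; 90C30; 90C60.

## 1 Introduction

Regression, portfolio selection, and network pruning often require a solution with few nonzero entries that also obeys a convex constraint. The feasible region is then a union of convex pieces, one for each support. A point with incomplete support lies on many pieces, and a useful algorithm should not settle there while one of them offers descent.

For a smooth objective, a single gradient describes all of these pieces. This is no longer so for robust losses, pointwise maxima, or gradients that vary arbitrarily fast. We determine what can be guaranteed in that case, and at what cost.

### 1.1 Problem Definition

We consider

$$\min_{x\in\Omega} f(x),\qquad \Omega:=C\cap C_s\neq\emptyset,\qquad C_s:=\{x\in\mathbb R^n:\|x\|_0\le s\},\tag{CCOP}$$

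where $1\le s<n$, the set $C$ is closed and convex, and $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz. Our targets are basic feasible (BF) points and cardinality-constrained Mordukhovich (CC-M) stationary points, both defined in Section 2.

### 1.2 Related Work

We order earlier methods by decreasing regularity of the objective.

**Penalty decomposition (PD) methods** alternate between a free block and a sparse block, classically with a diverging penalty [13,15]. Mousavi et al. [17, Theorem 4] state that their method PD-QN accumulates at BF and CC-M points with bounded penalties, provided that $C$ is symmetric and the gradient is continuous and grows at most linearly. Proposition 1 below gives a counterexample. Their revision [18] notes that the two blocks may disagree and adds a projected-gradient safeguard. Its analysis requires exact oracles, a locally Lipschitz gradient, and a compact level set.

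**Projection and support-exchange methods** reach BF points of smooth problems [2,3]. Olikier and Waldspurger [20] prove that projected gradient descent accumulates at Bouligand stationary points whenever the gradient is continuous. For (CCOP), these are exactly the BF points. Kanzow, Krüger, and Lehmann [12] treat upper-$C^2$ functions, a class that excludes convex kinks. Their criticality condition implies BF, but it is not necessary for optimality in the Lipschitz class: it fails at the minimizer $0$ of $\max\{x_1,x_2\}$ over $C_1\subset\mathbb R^2$.

**Subgradient and smoothing methods** cover wider classes of objectives. Davis et al. [8] prove asymptotic criticality for tame problems. Metel [16] treats Lipschitz losses under sparsity constraints, with dimension-dependent bounds and a Mordukhovich-type condition that examines only one super support. For convex feasible sets, complexity bounds follow from proximally guided methods [9] and from online-to-nonconvex conversion [4,6,14].

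To our knowledge, no earlier method has a dimension-free guarantee for stationarity on all super supports in the Lipschitz class.

### 1.3 Main Contributions

#### 1.3.1 Algorithmic Features

Our method, called PD-RS for its random supports, has three components.

(i) **An anchored inner loop.** A closed-form update alternates with a projection on a fixed support. Gradients are sampled near averages of feasible points.

(ii) **Gradient-weighted support growth.** New indices are drawn according to the squared entries of an averaged gradient.

(iii) **A descent test** that needs no function values.

#### 1.3.2 Convergence Features

(i) Almost surely, all accumulation points are BF, for every locally Lipschitz $f$, every closed convex $C$, and every fixed penalty (Theorem 1). A growth condition is needed only when function values are unavailable.

(ii) If $C$ is closed under zeroing coordinates, $\widetilde O(\varepsilon^{-(s+1)})$ oracle calls suffice for fixed $s$, whatever $n$ is (Theorem 2). For weakly convex $f$, the same bound holds for the Moreau envelope gap.

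(iii) The exponent $s+1$ is optimal for stochastic gradient oracles (Theorem 3).

Several tools are borrowed. The inner loop combines dual averaging [19] with the query rule of [6] or of [9]. Random branching is standard in parameterized algorithms [7], and the Bernoulli noise in the lower bound follows [1]. The main new step is Lemma 3: when a restricted solve fails to give descent, its averaged gradient must be large on the missing coordinates of an improving support.

### 1.4 Paper Organization

Section 2 introduces the optimality conditions and residuals. Section 3 gives the counterexample and the algorithm. Section 4 proves the three theorems, and Section 5 discusses their limits.

## 2 Preliminaries and Methodological Foundations

### 2.1 Notation and Foundational Concepts

We write $I(x)$ for the support of $x$, $\mathbb B(x,R)$ for the closed Euclidean ball, and $P_K$ for the projection onto $K$. For $\mathcal L\subseteq[n]:=\{1,\dots,n\}$, let $S_{\mathcal L}:=\{x:I(x)\subseteq\mathcal L\}$, and let $\mathbf 1_{\mathcal L}$ be the indicator vector of $\mathcal L$. A **super support** of $x$ is a set $\mathcal L\supseteq I(x)$ with $|\mathcal L|=s$. Fréchet and limiting normal cones are denoted by $N^F$ and $N$.

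Let $\partial f$ be the Clarke subdifferential and $f^\circ(x;d)=\max_{g\in\partial f(x)}g^Td$. We use the following standard facts [5]:

- $f^\circ$ is locally bounded and jointly upper semicontinuous;
- $\nabla f(x)$ exists for almost every $x$ and then belongs to $\partial f(x)$;
- $f(x+d)-f(x)\le\int_0^1f^\circ(x+td;d)\,dt$.

### 2.2 Symmetric and Hereditary Sets

We call $C$ **hereditary** if setting any coordinate of a point of $C$ to zero gives a point of $C$. Every type-2 symmetric set in the sense of [2] is hereditary, because a point can be averaged with its sign-flipped copy. This covers $\mathbb R^n$ and the $\ell_p$-balls. The orthant and all boxes containing the origin are also hereditary, while the unit simplex is not.

### 2.3 Optimality Conditions

A point $z\in\Omega$ is **BF** if

$$f^\circ(z;u-z)\ge0\quad\text{for every super support }\mathcal L\text{ of }z\text{ and every }u\in C\cap S_{\mathcal L}.\tag{1}$$

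Every local minimizer satisfies (1), and for $f\in C^1$ this is the definition in [2]. The point is **CC-M** if $0\in\partial f(z)+N_C(z)+N_{C_s}(z)$.

**Lemma 1 (Consequences of basic feasibility)** *Let $z$ be BF. If $f\in C^1$, then $-\nabla f(z)\in N^F_\Omega(z)$. If $C$ is hereditary or polyhedral, then $0\in\partial f(z)+N_C(z)+S_{\mathcal L}^\perp$ for every super support $\mathcal L$, and $z$ is CC-M.*

*Proof* Every feasible point near $z$ lies in $S_{\mathcal L}$ for some super support $\mathcal L$ of $z$. This gives the first claim.

By (1), $z$ minimizes the finite convex function $f^\circ(z;\cdot-z)$ over $C\cap S_{\mathcal L}$. Hence $0\in\partial f(z)+N_{C\cap S_{\mathcal L}}(z)$. For polyhedral $C$, this normal cone equals $N_C(z)+S^\perp_{\mathcal L}$. The same holds for hereditary $C$, since $P_{S_{\mathcal L}}(C)\subseteq C$ implies $P_{S_{\mathcal L}}(g)\in N_C(z)$ for each $g\in N_{C\cap S_{\mathcal L}}(z)$. Finally, $S^\perp_{\mathcal L}\subseteq N_{C_s}(z)$, because $z$ is a limit of points with support exactly $\mathcal L$. □

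Some condition on $C$ is needed here, since a minimizer over a symmetric set need not be CC-M [18, Example 2.1].

**Residuals.** Fix $\rho,R>0$. For $z,v\in\Omega$, define

$$\psi_\rho(z,v):=\min_{w\in\mathbb B(z,2R)}\Big\{-f^\circ(w;v-z)+\frac\rho2\|w-z\|^2\Big\}-\rho\|v-z\|^2 .$$

With suprema over $v\in\Omega$ satisfying $\|v-z\|<R$, set

$$\Gamma_\rho(z):=\sup_v\psi_\rho(z,v),\qquad M_\rho(z):=\sup_v\big\{f(z)-f(v)-\rho\|v-z\|^2\big\}.$$

The quantity $M_\rho$ is the localized Moreau envelope gap. The residual $\Gamma_\rho$ consults nearby subgradients, as in Goldstein [11], and charges for their distance, as in [21]. We write $\Gamma^k_\rho$ and $M_\rho^k$ when $v$ may add at most $k$ indices to $I(z)$ and drop at most $k$. The choice $k=s$ imposes no restriction.

**Lemma 2 (Properties of the residuals)**

(i) *Both $\Gamma_\rho$ and $M_\rho$ are nonnegative and lower semicontinuous on $\Omega$, and $\Gamma_{2\rho}\le M_\rho$. In particular, both vanish at global minimizers.*

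(ii) *If either residual vanishes at $z$, then $z$ is BF.*

(iii) *If $\nabla f$ is $L$-Lipschitz, then $E_{2\rho+L^2/\rho}\le\Gamma_\rho\le E_{2\rho}$, where $E_\lambda(z):=\sup_v\{-\nabla f(z)^T(v-z)-\frac\lambda2\|v-z\|^2\}$ is the projected-gradient gap.*

*Proof* (i) Taking $v=z$ gives nonnegativity. Substitute $w=z+\omega$. Then $\psi_\rho$ is the minimum of a jointly lower semicontinuous function over a fixed compact set, so it is jointly lower semicontinuous. The constraint $\|v-z\|<R$ is open in $z$, so both suprema are lower semicontinuous.

For $d=v-z$ and $t\in[0,1]$, the choice $w=z+td$ gives $\psi_{2\rho}(z,v)\le-f^\circ(z+td;d)-\rho\|d\|^2$. Integrating in $t$ yields $\Gamma_{2\rho}\le M_\rho$.

(ii) By (i), it suffices to treat $\Gamma_\rho$. Let $d=u-z$ with $u$ as in (1). For small $t>0$ we have $\psi_\rho(z,z+td)\le0$, so some $w_t\in\mathbb B(z,2R)$ satisfies

$$\tfrac\rho2\|w_t-z\|^2\le t f^\circ(w_t;d)+\rho t^2\|d\|^2 .$$

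Thus $w_t\to z$ as $t\downarrow0$, and $f^\circ(w_t;d)\ge-\rho t\|d\|^2$. Upper semicontinuity gives $f^\circ(z;d)\ge0$.

(iii) Take $w=z$ for the upper bound. For the lower bound, use $L\|w-z\|\|d\|\le\frac\rho2\|w-z\|^2+\frac{L^2}{2\rho}\|d\|^2$. □

## 3 A Randomized Penalty Decomposition Method

### 3.1 Why the Iteration Must Be Changed

For $C=\mathbb R^n$, the outer iterates of PD-QN [17] have two properties, whatever supports and restarts occur. The point $y^{(j)}$ is the projection of $x^{(j)}$ onto some $S_{\mathcal L}$ with $|\mathcal L|=s$, and

$$\nabla f(x^{(j-1)})+\mathbf H^{(j-1)}(x^{(j)}-x^{(j-1)})+\rho^{(j-1)}(x^{(j)}-y^{(j)})\to0.\tag{2}$$

**Proposition 1 (Bias under bounded penalties)** *Let $C=\mathbb R^2$, $s=1$, $\mathbf H^{(j)}=\mathrm{Id}$, $\rho^{(j)}\in[100,200]$, and*

$$f(x)=\tfrac12(x_1^2-x_1x_2+x_2^2)-x_1-x_2 .$$

*Every sequence with the two properties above is bounded, and no accumulation point of $\{y^{(j)}\}$ is BF or CC-M.*

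*Proof* Let $\{i,i'\}=\{1,2\}$. Relation (2) reads

$$x_i^{(j)}=c_i^{(j)}\big(1+\tfrac12x_{i'}^{(j-1)}\big)+o(1),$$

where $c_i^{(j)}=1$ for the retained coordinate and $c_i^{(j)}=1/(1+\rho^{(j-1)})\ge1/201$ for the other. Hence $\limsup\|x^{(j)}\|_\infty\le2$.

Substituting this bound gives $\liminf x^{(j)}_i\ge0$ for both $i$, and a second substitution gives $\liminf x_i^{(j)}\ge1/201$. A third shows that every accumulation point of $\{y^{(j)}\}$ has the form $te_i$ with $t\ge1+1/402$. At such a point, $\nabla_if=t-1\ne0$, which violates both conditions. □

This example satisfies Assumptions 1–3 of [17] with $\gamma=5$, $c=2$, $\zeta=1$, $\bar\theta=6/101$, and $\bar\kappa=105/101$. The bias arises because gradients are evaluated at a free block that stays away from $\Omega$.

### 3.2 The Two Subproblems

Fix a center $z\in\Omega$, a set $\mathcal L$ with $|\mathcal L|\le s$, an integer $T\ge1$, and $\delta\in(0,R]$. Suppose that

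$$K_{\mathcal L}:=C\cap S_{\mathcal L}\cap\mathbb B(z,R)\ne\emptyset .$$

Put $\lambda_\ell:=2\ell/(T(T+1))$ and $\bar g_0:=0$. For $\ell=1,\dots,T$, the **inner loop** computes

$$x_\ell=\operatorname*{argmin}_{x\in\mathbb R^n}\Big\{\bar g_{\ell-1}^T(x-z)+\frac\rho2\|x-z\|^2\Big\}=z-\frac{\bar g_{\ell-1}}\rho,\qquad y_\ell=P_{K_{\mathcal L}}(x_\ell).$$

The projection is a convex problem in at most $s$ variables. Set $d_\ell:=y_\ell-z$. Draw $t_\ell$ uniformly from $[0,1]$ and $\xi_\ell$ uniformly from the unit ball, independently of each other and of the past. The query point follows one of two rules, fixed for the whole run:

$$w_\ell=z+\sum_{i<\ell}\lambda_id_i+t_\ell\lambda_\ell d_\ell+\delta\xi_\ell,\tag{Q1}$$

$$w_\ell=y_\ell+\delta\xi_\ell.\tag{Q2}$$

With the oracle answer $g_\ell=\hat g(w_\ell)$ and $\beta_\ell:=2/(\ell+1)$, update $\bar g_\ell=(1-\beta_\ell)\bar g_{\ell-1}+\beta_\ell g_\ell$. The loop returns

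$$\bar y:=\sum_\ell\lambda_\ell y_\ell\in K_{\mathcal L},\qquad \bar g:=\bar g_T=\sum_\ell\lambda_\ell g_\ell .$$

### 3.3 New Algorithm

For $u\in\mathbb B(z,R)$ and $\eta>0$, write

$$D(u):=f(u)-f(z),\qquad b_\eta(u):=\frac\rho{16}\|u-z\|^2+\frac\eta4 .$$

We call $u$ **$\eta$-good** if $D(u)+b_\eta(u)\le0$.

If function values are available, set $\widehat D(u):=D(u)$. Otherwise, let $\widehat D(u)$ be a median of $B$ averages. Each average uses $T$ fresh samples of $\hat g(z+t(u-z)+\delta\xi)^T(u-z)$, with $t$ and $\xi$ drawn as above.

---

**Algorithm 1** (PD-RS)

**Input:** $y^{(1)}\in\Omega$, constants $\rho,R>0$, and parameters $(\varepsilon_j,T_j,\delta_j,B_j)$.

For $j=1,2,\dots$, set $z=y^{(j)}$ and $(\varepsilon,T,\delta,B)=(\varepsilon_j,T_j,\delta_j,B_j)$, and do the following.

1. Draw $r$ uniformly from $\{0,\dots,|I(z)|\}$. Obtain $\mathcal L$ by deleting a uniformly random $r$-subset from $I(z)$.
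2. If $K_{\mathcal L}\ne\emptyset$, run the inner loop and record $\bar y$ as a candidate. Otherwise, set $\bar g=0$.
3. If $|\mathcal L|<s$, add an index $i\notin\mathcal L$ and return to step 2. With probability $1/2$, draw $i$ uniformly. Otherwise, draw it with probability proportional to $(\bar g)_i^2$, or uniformly if these entries all vanish.
4. Give each candidate $u$ the score $\widehat D(u)+\frac23b_\varepsilon(u)$. If some score is nonpositive, let $y^{(j+1)}$ be a candidate of least score. Otherwise, set $y^{(j+1)}=z$.

---

An iteration has at most $s+1$ candidates and makes at most $(s+1)T(B+1)$ gradient calls.

## 4 Convergence Analysis

### 4.1 Required Assumptions

**Assumption 1 (Gradient oracle)** *Given the past, the answer $\hat g(w)$ has mean $\nabla f(w)$ whenever $f$ is differentiable at $w$. It satisfies $\mathbb E\|\hat g(w)\|^2\le\sigma(w)^2$, where $\sigma$ is bounded on bounded sets. The oracle's randomness is independent between calls.*

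Exact gradients of any locally Lipschitz function satisfy this assumption.

**Assumption 2 (Query rule)** *Either (Q1) is used, and we set $\mathcal R:=\Gamma_\rho$; or (Q2) is used and $f+\frac\rho{12}\|\cdot\|^2$ is convex, and we set $\mathcal R:=M_\rho$.*

Thus (Q1) places no further condition on $f$. Both assumptions hold throughout Sections 4.2–4.5. An **$\eta$-witness** at $z$ is an admissible $v$ whose value in the supremum defining $\mathcal R(z)$ is at least $\eta$.

The lemmas below use the conditions

$$\sigma\le G\ \text{ on }\mathbb B(z,2R),\qquad\kappa:=\frac{G^2}{\rho\eta}\ge1,\qquad T\ge2500\kappa,\qquad\delta\le\min\Big\{R,\frac\eta{48G}\Big\}.\tag{3}$$

Under (3), all queries lie in $\mathbb B(z,2R)$, the function $f$ is $G$-Lipschitz there, and $2G\delta+\rho\delta^2/2\le\eta/4$. Each query has a conditional density, so $f$ is almost surely differentiable at it.

### 4.2 Analysis of the Inner Loop

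We use the Dubins–Savage inequality [10]. If $X$ is a finite sum of square-integrable martingale differences and $V$ is the sum of their conditional variances, then

$$\mathbb P(X\ge\alpha V+\beta)\le\frac1{1+\alpha\beta}\qquad(\alpha,\beta>0).\tag{4}$$

**Lemma 3 (Descent or a large missing gradient)** *Assume (3), and let $v$ be an $\eta$-witness at $z$. Let $I(z)\cap I(v)\subseteq\mathcal L\subseteq I(v)$ and $A:=I(v)\setminus\mathcal L$. Suppose that $C$ is hereditary or $A=\emptyset$. Then $K_{\mathcal L}\neq\emptyset$, and with probability at least $1/2$,*

$$\|\bar g\|\le2G\qquad\text{and}\qquad D(\bar y)+2b_\eta(\bar y)\le\frac{\|\bar g_A\|^2}{2\rho},\tag{5}$$

*where $\bar g_A$ is the restriction of $\bar g$ to $A$.*

*Proof* Let $m_\ell$ be the conditional mean of $g_\ell$ given the first $\ell-1$ inner steps. These steps determine $d_\ell$. Put

$$e_\ell:=g_\ell-m_\ell,\qquad\bar e:=\sum\lambda_\ell e_\ell,\qquad Q:=\sum\lambda_\ell\|d_\ell\|^2\ge\|\bar y-z\|^2 .$$

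**Step 1: Truncating the witness.** Let $v'$ be $v$ with its entries in $A$ set to zero. Since $z_A=0$, we have $\|v'-z\|^2=\|v-z\|^2-\|v_A\|^2$, and so $v'\in K_{\mathcal L}$. Define

$$h(g):=\min_{u\in K_{\mathcal L}}\big\{g^T(u-z)+\tfrac\rho2\|u-z\|^2\big\}.$$

Taking $u=v'$ and using $-\bar g_A^Tv_A-\frac\rho2\|v_A\|^2\le\|\bar g_A\|^2/(2\rho)$ gives

$$h(\bar g)\le\bar g^T(v-z)+\frac\rho2\|v-z\|^2+\frac{\|\bar g_A\|^2}{2\rho}.\tag{6}$$

**Step 2: A lower bound on $h(\bar g)$.** The minimum defining $h(\bar g_{\ell-1})$ is attained at $y_\ell$. Strong convexity and completing the square give

$$h(\bar g_\ell)\ge h(\bar g_{\ell-1})+(\bar g_\ell-\bar g_{\ell-1})^Td_\ell-\frac{\|\bar g_\ell-\bar g_{\ell-1}\|^2}{2\rho}.$$

The right-hand side equals

$$(1-\beta_\ell)h(\bar g_{\ell-1})+\beta_\ell\Big(g_\ell^Td_\ell+\frac\rho2\|d_\ell\|^2\Big)-\frac{\beta_\ell^2}{2\rho}\|g_\ell-\bar g_{\ell-1}\|^2 .$$

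Multiply by $W_\ell:=\ell(\ell+1)/2$ and sum over $\ell$. Since $W_\ell(1-\beta_\ell)=W_{\ell-1}$ and $W_\ell\beta_\ell^2\le2$,

$$h(\bar g)\ge\sum\lambda_\ell g_\ell^Td_\ell+\frac\rho2Q-Y,\qquad Y:=\frac1{\rho W_T}\sum\|g_\ell-\bar g_{\ell-1}\|^2 .\tag{7}$$

By convexity, $\mathbb E\|\bar g_\ell\|^2\le G^2$. Hence $\mathbb EY\le8G^2/(\rho T)$.

**Step 3: The mean gradients.** We claim that

$$\sum\lambda_\ell m_\ell^T(v-y_\ell)+\frac{3\rho}4\|v-z\|^2\le-D(\bar y)+\frac\rho4Q-\frac{3\eta}4 .\tag{8}$$

Consider (Q1) first. Let $p:[0,1]\to\mathbb R^n$ start at $z$ and have velocity $d_\ell$ on consecutive intervals of length $\lambda_\ell$. Then $p(1)=\bar y$, and the Cauchy–Schwarz inequality gives $\|p(t)-z\|^2\le tQ$. The witness satisfies

$$\nabla f(w_\ell)^T(v-z)+\rho\|v-z\|^2\le-\eta+\tfrac\rho2\|w_\ell-z\|^2 .$$

Take conditional means, sum with weights $\lambda_\ell$, and use $\int_0^1\|p-z\|^2\le Q/2$. This gives

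$$\sum\lambda_\ell m_\ell^T(v-z)+\rho\|v-z\|^2\le-\eta+\tfrac\rho4Q+\tfrac\rho2\delta^2 .$$

Let $f_\delta(x):=\mathbb Ef(x+\delta\xi)$. Integrating $\nabla f_\delta$ along $p$ gives

$$\sum\lambda_\ell m_\ell^Td_\ell=f_\delta(\bar y)-f_\delta(z)\ge D(\bar y)-2G\delta .$$

Subtracting this from the previous inequality proves (8).

For (Q2), put $\mu=\rho/6$. Weak convexity gives $\nabla f(w_\ell)^T(v-w_\ell)\le f(v)-f(w_\ell)+\frac\mu2\|v-w_\ell\|^2$. Therefore

$$m_\ell^T(v-y_\ell)\le f(v)-f(y_\ell)+\mu\|v-z\|^2+\mu\|d_\ell\|^2+2G\delta+\tfrac\mu2\delta^2 .$$

Jensen's inequality gives $\sum\lambda_\ell f(y_\ell)\ge f(\bar y)-\mu Q/2$, and the witness satisfies $f(v)\le f(z)-\rho\|v-z\|^2-\eta$. Summing with weights $\lambda_\ell$ again proves (8).

**Step 4: The noise.** Let $X:=-\sum\lambda_\ell e_\ell^Td_\ell$. Combining (6)–(8) with $\bar e^T(v-z)\le\frac\rho4\|v-z\|^2+\|\bar e\|^2/\rho$ yields

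$$D(\bar y)+\frac\rho4Q+\frac{3\eta}4\le\frac{\|\bar g_A\|^2}{2\rho}+X+Y+\frac{\|\bar e\|^2}\rho .\tag{9}$$

Since $\lambda_\ell\le2/T$, we have $\mathbb E\|\bar e\|^2\le2G^2/T$, and the conditional variances of the terms of $X$ sum to at most $2G^2Q/T$. Apply Markov's inequality twice, and (4) with $\alpha=\rho T/(16G^2)$ and $\beta=\eta/8$:

$$\mathbb P\Big(Y+\frac{\|\bar e\|^2}\rho>\frac\eta8\Big)\le\frac{80\kappa}T,\qquad\mathbb P(\|\bar g\|>2G)\le\frac14,\qquad\mathbb P\Big(X>\frac{\rho Q+\eta}8\Big)\le\frac{128\kappa}T .$$

These bounds sum to less than $1/2$. Outside the three events, (9) implies (5). □

### 4.3 Support Search and Descent Test

Put $\nu:=\min\{2n,32\kappa\}$ if $C$ is hereditary, and $\nu:=2n$ otherwise. Also put

$$\chi(z):=\max\{1,\ 4|f(z)-f(0)|/\eta\}.$$

**Lemma 4 (Probability of a good candidate)** *Assume (3), and let $v$ be an $\eta$-witness at $z$. Let $\pi(z)$ be the probability that steps 1–3 produce an $\eta$-good candidate.*

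(i) *If $v$ adds at most $k$ indices to $I(z)$ and drops at most $k$, then $1/\pi(z)\le2(s+1)(s\nu)^k$.*

(ii) *If $C$ is hereditary, then*

$$\frac1{\pi(z)}\le(s+1)2^{s+1}(32\kappa)^{s-1}\Big(1+\frac{32\kappa}{\chi(z)}\Big).$$

*Proof* Let $r=|I(z)\setminus I(v)|$. Step 1 selects $\mathcal L=I(z)\cap I(v)$ with probability at least $1/\big((s+1)\binom sr\big)$, and $\binom sr\le\min\{s^r,2^s\}$.

Suppose that the search reaches a set with $I(z)\cap I(v)\subseteq\mathcal L\subseteq I(v)$, and let $A=I(v)\setminus\mathcal L$. We show by induction on $|A|$ that it then produces a good candidate with conditional probability at least $\nu^{-|A|}/2$. For $A=\emptyset$, this follows from (5).

Let $A\ne\emptyset$. Then $|\mathcal L|<s$, and uniform sampling alone selects an index of $A$ with probability at least $1/(2n)$.

Suppose in addition that $C$ is hereditary, that (5) holds, and that $\bar y$ is not good. Then $D(\bar y)>-b_\eta(\bar y)$, so

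$$D(\bar y)+2b_\eta(\bar y)\ge\max\{\eta/4,\ |D(\bar y)|\}.$$

By (5), the next index lies in $A$ with conditional probability at least

$$\frac12\,\frac{\|\bar g_A\|^2}{\|\bar g\|^2}\ \ge\ \frac{\max\{1,\,4|D(\bar y)|/\eta\}}{16\kappa}.\tag{10}$$

Since (5) holds with probability at least $1/2$, the event that $\bar y$ is good or the next index lies in $A$ has probability at least $1/(32\kappa)$. This completes the induction and proves (i).

It also proves (ii) when $|I(v)\setminus I(z)|\le s-1$. In the remaining case, $I(z)\cap I(v)=\emptyset$, and the search started from the empty set has first candidate $\bar y=0$. If $0$ is good, nothing more is needed. Otherwise, (10) shows that the first index lies in $I(v)$ with probability at least $\chi(z)/(32\kappa)$. The induction applies to the other $s-1$ indices, and (ii) follows. □

We say that a test **errs** if $|\widehat D(u)-D(u)|>b_\varepsilon(u)/3$.

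**Lemma 5 (Descent test)**

(i) *If (3) holds with $\eta=\varepsilon$, each test errs with conditional probability at most $e^{-B/8}$.*

(ii) *If no test errs in iteration $j$, then*

$$f(y^{(j+1)})\le f(y^{(j)})-\tfrac\rho{48}\|y^{(j+1)}-y^{(j)}\|^2 .$$

*If, moreover, some candidate is $\eta$-good with $\eta\ge\varepsilon_j$, then $f(y^{(j+1)})\le f(y^{(j)})-\eta/12$.*

*Proof* (i) Exact tests never err. A sampled average has bias at most $2G\delta\le b_\varepsilon(u)/6$ and variance at most $G^2\|u-z\|^2/T$. Moreover, $b_\varepsilon(u)\ge\sqrt{\rho\varepsilon}\,\|u-z\|/4$. By Chebyshev's inequality, the average deviates from its mean by more than $b_\varepsilon(u)/6$ with probability at most $576\kappa/T<1/4$. The median errs only if at least half of the averages deviate in this way. Hoeffding's inequality bounds that probability by $e^{-B/8}$.

(ii) Each score lies between $D+b_\varepsilon/3$ and $D+b_\varepsilon$. An accepted point $u$ therefore has $D(u)\le-b_\varepsilon(u)/3$, which gives the first claim. An $\eta$-good candidate has score at most $-(\eta-\varepsilon)/4\le0$. In that case a point $u$ is accepted, and $D(u)\le-(\eta-\varepsilon)/4-\varepsilon/12\le-\eta/12$. □

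### 4.4 Global Convergence under a Fixed Penalty

**Theorem 1 (BF accumulation points)** *Let $f$ be locally Lipschitz, let $C$ be closed and convex, and let Assumptions 1–2 hold. Suppose either that function values are available or that $\sigma(w)\le\gamma(1+\|w\|)$ for some $\gamma$. Run PD-RS with any $\rho,R>0$ and*

$$\varepsilon_j=1/j,\qquad T_j=j^4,\qquad\delta_j=R/j^3,\qquad B_j=j .$$

*Almost surely, every accumulation point $y^*$ has the following properties.*

(i) *$\mathcal R(y^*)=0$, and $y^*$ is BF.*

(ii) *If $C$ is hereditary or polyhedral, then $y^*$ is CC-M. If $f\in C^1$, then $-\nabla f(y^*)\in N_\Omega^F(y^*)$.*

(iii) *$f(y^{(j)})\to f(y^*)$ and $\sum_j\|y^{(j+1)}-y^{(j)}\|^2<\infty$.*

*If all level sets of $f$ in $\Omega$ are bounded, accumulation points exist almost surely.*

*Proof* **Finitely many errors.** Only sampled tests need attention. Since $\|y^{(j)}\|\le\|y^{(1)}\|+jR$, there is a constant $c\ge\sqrt\rho$ with $\sigma\le cj$ on $\mathbb B(y^{(j)},2R)$. Thus (3) holds with $G=cj$ and $\eta=1/j$ for all $j$ beyond a deterministic index. By Lemma 5(i) and the Borel–Cantelli lemma, almost surely only finitely many tests err.

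Lemma 5(ii) then makes $f(y^{(j)})$ eventually nonincreasing. This proves the final assertion, and continuity and summation give (iii).

**Vanishing residuals.** Fix $m\in\mathbb N$. Choose $G\ge\sqrt\rho$ bounding $\sigma$ on $\mathbb B(0,m+2R)$, and put $\eta=1/m$. Consider the indices $j$ with

$$\|y^{(j)}\|\le m\qquad\text{and}\qquad\mathcal R(y^{(j)})>1/m .\tag{11}$$

At every sufficiently large such index, (3) holds and an $\eta$-witness exists. By Lemma 4(i) with $k=s$, an $\eta$-good candidate appears with conditional probability at least $1/(2(s+1)(2sn)^s)$.

If (11) holds infinitely often, Lévy's conditional Borel–Cantelli lemma yields infinitely many such candidates, almost surely. Lemma 5(ii) then gives $f(y^{(j)})\to-\infty$, and there is no accumulation point.

Intersect these almost sure events over $m$. On the intersection, $\mathcal R(y^{(j)})\to0$ along every convergent subsequence. Lemma 2 gives (i), and Lemma 1 gives (ii). □

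### 4.5 Dimension-Free Complexity

Let $G$ bound $\sigma$ within distance $2R$ of $\{u\in\Omega:f(u)\le f(y^{(1)})\}$, and suppose that $f(y^{(1)})-\inf_\Omega f\le\Delta<\infty$. For $0<\varepsilon\le G^2/\rho$, put

$$\kappa:=\frac{G^2}{\rho\varepsilon},\qquad\Lambda:=1+\frac{12\Delta}\varepsilon .$$

Run $J$ iterations with the constant parameters

$$\varepsilon_j=\varepsilon,\qquad T=\lceil2500\kappa\rceil,\qquad\delta=\min\Big\{R,\frac\varepsilon{48G}\Big\},\qquad B=\lceil8\ln(4(s+1)J)\rceil .$$

Return a point $\hat y$ drawn uniformly from $y^{(1)},\dots,y^{(J)}$.

**Theorem 2 (Oracle complexity)** *Let Assumptions 1–2 hold.*

(i) *If $C$ is hereditary and*

$$J=\Big\lceil(s+1)2^{s+3}(32\kappa)^{s-1}\big(\Lambda+256\kappa(1+\ln\Lambda)\big)\Big\rceil,$$

*then $\mathbb P(\mathcal R(\hat y)\le\varepsilon)\ge1/2$. The number of gradient calls is*

$$\widetilde O_s\left(\Big(1+\frac{\rho\Delta}{G^2}\Big)\Big(\frac{G^2}{\rho\varepsilon}\Big)^{s+1}\right),$$

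*where $\widetilde O_s$ hides only a factor depending on $s$ and logarithms of $\kappa$ and $\Lambda$.*

(ii) *For any closed convex $C$ and $1\le k\le s$, the choice $J=\lceil8(s+1)(s\nu)^k\Lambda\rceil$ gives $\mathbb P(\mathcal R^k(\hat y)\le\varepsilon)\ge1/2$.*

*Proof* Let $\tau$ be the first iteration in which a test errs. For $j\le\tau$, the point $y^{(j)}$ lies in the initial level set, so (3) holds with $\eta=\varepsilon$. Lemma 5(i) gives $\mathbb P(\tau\le J)\le1/4$.

Let $\mathcal J$ be the set of $j\le\min\{\tau,J\}$ whose iteration produces an $\varepsilon$-good candidate. By Lemma 5(ii), the values $f(y^{(j)})$, $j\in\mathcal J$, are at least $\varepsilon/12$ apart. Hence $|\mathcal J|\le\Lambda$.

On either side of $f(0)$, the $i$-th closest of these values has $\chi\ge\max\{1,(i-1)/3\}\ge i/4$. Therefore

$$\sum_{j\in\mathcal J}\frac1{\chi(y^{(j)})}\le8(1+\ln\Lambda).\tag{12}$$

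Let $U$ count the indices $j\le\min\{\tau,J\}$ at which the residual in question exceeds $\varepsilon$. Whether $j$ is counted is determined before iteration $j$. Let $\phi(z)$ be the bound on $1/\pi(z)$ from Lemma 4(ii) for part (i), and from Lemma 4(i) for part (ii). A counted index belongs to $\mathcal J$ with conditional probability at least $1/\phi(y^{(j)})$. Using $|\mathcal J|\le\Lambda$ and (12),

$$\mathbb EU\le\mathbb E\sum_{j\in\mathcal J}\phi(y^{(j)})\le\frac J4 .$$

The output thus fails with probability at most $\mathbb P(\tau\le J)+\mathbb EU/J\le1/2$. The number of calls is at most $(s+1)T(B+1)J$, and $\Lambda=1+12\kappa\rho\Delta/G^2$. □

*Remark 1 (Single exchanges)* For hereditary $C$ and $k=1$, part (ii) costs $\widetilde O(s^3\Lambda\kappa^2)$ calls, which is polynomial in $s$ and independent of $n$.

If $f\in C^1$ and $C$ is a possibly unbounded box containing $0$, this weaker residual already certifies BF in the limit. Indeed, suppose that $z_j\to z$ in $\Omega$ and $z$ is not BF. Then some coordinate move $v=z+te_i\in\Omega$, with $|t|$ small, has $\psi_\rho(z,v)>0$, by the proof of Lemma 2(ii). Replace the $i$-th entry of $z_j$ by $v_i$ and, if needed, delete one entry outside $I(z)\cup\{i\}$. The resulting feasible points tend to $v$, so $\liminf\Gamma^1_\rho(z_j)>0$.

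### 4.6 Optimality of the Exponent

In this subsection, an algorithm may be randomized and may query any points of $\mathbb R^n$.

**Theorem 3 (Lower bound)** *Let $C=\mathbb R^n$ and $a:=2^{10}s^3\sqrt{\rho\varepsilon}$. Suppose that*

$$a\le\min\Big\{\rho R,\ \frac{\rho\Delta}{4\sqrt s\,G}\Big\},\qquad 2s+1\le n\le\frac{G^2}{4a^2}.$$

*Consider an algorithm that accesses $f$ only through at most $q$ gradient calls. Suppose that it returns $x\in C_s$ with $\Gamma_\rho(x)\le\varepsilon$ with probability at least $1/2$, for every convex $f\in C^\infty$ with $f(0)-\inf_\Omega f\le\Delta$ and every oracle satisfying Assumption 1 with $\sigma\le G$. Then*

$$q\ge\binom ns\frac{G^2}{48sa^2}.$$

*The same holds with $M_{\rho/2}$ in place of $\Gamma_\rho$. In particular, for small $\varepsilon$, the choice $n=\lfloor G^2/(4a^2)\rfloor$ gives $q\ge c_s\big(G^2/(\rho\varepsilon)\big)^{s+1}$, where $c_s>0$ depends only on $s$.*

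*Proof* In this proof, $S$ and $\mathcal L$ range over the $s$-subsets of $[n]$. Put $\theta:=1-1/(2s)$, $\mathbf 1:=\mathbf 1_{[n]}$, and

$$f_S(x):=a\max_{\mathcal L\ne S}\mathbf 1_{\mathcal L}^Tx+\max\{-a\theta\mathbf 1^Tx,\ -\Delta/2\}.$$

This function is convex and $a\sqrt n$-Lipschitz, with $f_S(0)=0$. A point of $C_s$ has at least $s+1$ zero entries, so the first term is nonnegative there. Hence $f_S\ge-\Delta/2$ on $C_s$.

**Step 1: Every wrong support has a witness.** Let $x\in C_s$ with $I(x)\ne S$. We find $v=x+d\in C_s$ with $\|d\|<R$ such that

$$-g^Td+\frac\rho2\|w-x\|^2-\rho\|d\|^2\ge2\varepsilon\qquad\text{for all }w\in\mathbb R^n,\ g\in\partial f_S(w).\tag{13}$$

Measure lengths in units of $a/\rho$ and values in units of $a^2/\rho$. In these units,

$$a=\rho=1,\qquad R\ge1,\qquad\Delta/2\ge4\sqrt{sn},\qquad2\varepsilon=2^{-19}s^{-6}.$$

Since (13) is affine in $g$, it suffices to consider $g=\mathbf 1_{\mathcal L}-\theta\omega\mathbf 1$, where $\mathcal L\ne S$ attains the maximum at $w$ and $\omega\in[0,1]$. Here $\omega<1$ requires $\theta\mathbf 1^Tw\ge\Delta/2$. Note that $\|g\|_\infty\le1$.

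Let $r:=\|x\|$ and $r_0:=2^{-7}s^{-3/2}$, and choose

$$v:=\frac{\mathbf 1_S}{8s}\ \text{ if }r\le r_0,\qquad v:=(1-t)x\ \text{ with }\ t:=\frac r{4s(s+r^2)}\ \text{ if }r>r_0 .$$

In both cases $\|d\|<1$ and $\|d\|_0\le2s$.

*Case 1: $\omega<1$ and $\mathbf 1^Tx\le1$.* Then $\|w-x\|\ge(4\sqrt{sn}-1)/\sqrt n\ge3\sqrt s$. The left side of (13) is at least $-\sqrt{2s}+9s/2-1\ge1$.

*Case 2: Case 1 fails and $r\le r_0$.* Since $\mathbf 1^Tx\le\sqrt s\,r\le1$, we have $\omega=1$. Thus $g^T\mathbf 1_S\le s-1-\theta s=-1/2$. The left side of (13) is at least

$$\frac1{16s}-\sqrt s\,r-\frac1{32s}-2r^2\ge\frac1{64s}.$$

*Case 3: Case 1 fails and $r>r_0$.* Then $\omega\mathbf 1^Tx\le\mathbf 1^Tx$. There is a set $\mathcal L'\ne S$ that contains all positive coordinates of $x$ and no negative one. Indeed, if $x$ has $s$ positive entries, take $I(x)$; otherwise, its zero entries allow at least two completions. For this set,

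$$(\mathbf 1_{\mathcal L'}-\theta\mathbf 1)^Tx\ge\frac{\|x\|_1}{2s}\ge\frac r{2s}.$$

Since $(\mathbf 1_{\mathcal L}-\mathbf 1_{\mathcal L'})^Tw\ge0$, it follows that $g^Tx\ge r/(2s)-\sqrt{2s}\,\|w-x\|$. Minimizing over $\|w-x\|$, the left side of (13) is at least

$$\frac{tr}{2s}-t^2(s+r^2)=\frac{r^2}{16s^2(s+r^2)}\ge\frac{r_0^2}{32s^3}=2^{-19}s^{-6}.$$

This proves (13). We return to the original units.

**Step 2: Smoothing.** Let $\zeta$ have a smooth symmetric density supported in a ball of radius $\iota$, where $G\iota\le\Delta/2$ and $\rho\iota^2\le\varepsilon$. Then $F_S(x):=\mathbb Ef_S(x+\zeta)$ is convex and $C^\infty$. We have $F_S\ge f_S$ and $F_S(0)\le\Delta/2$, so its initial gap is at most $\Delta$.

Averaging (13) over $w+\zeta$ gives the same inequality for $\nabla F_S(w)$, with right side $3\varepsilon/2$. Hence, for $F_S$, the bound $\Gamma_\rho(x)\le\varepsilon$ forces $I(x)=S$.

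**Step 3: The oracle.** Fix an ordering of the $s$-subsets. Let $\mathcal L(w)$ be the first maximizer of $\mathbf 1_{\mathcal L}^Tw$ over all of them, and $\mathcal L_S(w)$ the first maximizer over those different from $S$. The two agree unless $\mathcal L(w)=S$.

Let $\omega(w)=1$ if $a\theta\mathbf 1^Tw<\Delta/2$, and $\omega(w)=0$ otherwise. With $p:=8sa^2/G^2<1$ and a fresh Bernoulli variable $Z$ of mean $p$, define

$$g_0(w):=a\mathbf 1_{\mathcal L(w)}-a\theta\omega(w)\mathbf 1,\qquad\tilde g(w):=g_0(w)+\frac{aZ}p\big(\mathbf 1_{\mathcal L_S(w)}-\mathbf 1_{\mathcal L(w)}\big).$$

Then $\mathbb E\tilde g(w)\in\partial f_S(w)$ and $\mathbb E\|\tilde g(w)\|^2\le2a^2n+4sa^2/p\le G^2$. Thus $\hat g(w):=\tilde g(w+\zeta)$, with a fresh $\zeta$, is an admissible oracle for $F_S$.

**Step 4: Hiding $S$.** Choose $S$ uniformly. Compare the actual run with a reference run that uses the same random variables but receives $g_0(w+\zeta)$. The reference run is independent of $S$.

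The runs coincide unless some reference query has $Z=1$ and $\mathcal L(w+\zeta)=S$. This has probability at most $qp/\binom ns$. The reference output has support $S$ with probability at most $1/\binom ns$. Success therefore requires

$$qp+1\ge\frac12\binom ns .$$

Since $\binom ns\ge3$, we obtain $q\ge\binom ns/(6p)$, as claimed. The statement for $M_{\rho/2}$ follows from Lemma 2(i). □

*Remark 2 (Exact oracles and the simplex)* Apply Step 4 to $f_S$ itself, with $p=1$ and $\zeta=0$. Function values also agree with those of the reference function, in which no set is excluded, unless $\mathcal L(w)=S$. So $\binom ns/6$ calls are needed even when each call returns an exact value and a subgradient.

The same argument applies on the unit simplex to $f=Gs^{-1/2}\max_{\mathcal L\ne S}\mathbf 1_{\mathcal L}^Tx$, for every $n\ge2s+1$. Let $R>\sqrt2$ and $\rho\le Gs^{-3/2}/4$. Comparison with $\mathbf 1_S/s$ gives $M_\rho(x)\ge Gs^{-3/2}/2$ whenever $I(x)\ne S$. Thus heredity cannot be replaced by permutation symmetry in Theorem 2(i).

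## 5 Conclusion

A decomposition method with one fixed penalty accumulates only at BF points, without differentiability, symmetry, or exact gradients. On hereditary sets, its oracle complexity does not depend on the dimension. For each fixed $s$, the dimension-free stochastic complexity over this class is $\varepsilon^{-(s+1)}$ up to logarithmic factors.

The optimality statement concerns the exponent of $\varepsilon$; the constants and the dependence on $s$ and $\Delta$ are not claimed to be sharp. For exact oracles, our results place the exponent between $s$ and $s+1$. When the gradient has a moderate Lipschitz constant, projected-gradient methods have better bounds. We do not claim convergence of the whole sequence of iterates, and we have not tested PD-RS numerically.
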